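# The Reliability Function of Discrete Memoryless Channels Is Not Limit Computable from the Channel Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantities in information theory have no known closed form but are limits of computable multi-letter expressions. We show that the channel reliability function has no such representation. We consider discrete memoryless channels with strictly positive rational transition probabilities and rational rates below capacity. The finite alphabets are part of the input. Every computable sequence of functions that converges on all these inputs has a limit that misses the reliability function, on some input, by more than any prescribed additive constant. This holds whether the function is defined by the limit superior, the limit inferior, or any value between them. We also determine the exact complexity. The threshold problem is $\Pi_2$-complete for the limit superior and $\Sigma_2$-complete for the limit inferior, and an oracle for the halting problem does not suffice to approximate either function.

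**Keywords:** channel reliability function, limit computability, multi-letter formula, arithmetical hierarchy, property (T)

## 1. Introduction

The reliability function $E(W,R)$ measures how fast the error probability of the best codes of rate $R$ for a channel $W$ decays with the block length. Above the critical rate it equals the sphere packing bound [1, 2]. For lower rates, Shannon, Gallager and Berlekamp [1] proposed a description by the limit of the multi-letter expurgation bounds. Their conjecture is false; see Dalai and Polyanskiy [3]. This leaves open whether a better sequence of expressions could succeed.

Boche and Deppe [4] studied the problem by means of Turing machines. They proved that $E$ is not a Turing computable performance function, and they raised the question of approximating it by computable sequences of bounds. Their obstruction is the zero-error capacity of a channel whose entries are given as computable real numbers. It is absent when the entries are positive and rational. Manin [5] posed a related computability question for asymptotic bounds of codes.

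Non-computability does not exclude a multi-letter formula. The function $R_\infty$ and the zero-error feedback capacity are not computable in the model of [4], yet both are limits of computable sequences [4]. Xiao [6] proved that the quantum capacity is uncomputable, although it is given by a regularized formula. For block codes with feedback, Zong [7] has recently characterized the reliability function. We know of no earlier result that excludes a convergent formula for the reliability function of discrete memoryless channels without feedback.

In this paper we exclude every such formula. We require only that its terms be computable and that it converge for all positive rational channels and all positive rational rates below capacity. Neither monotonicity nor a speed of convergence is required. Theorem 19 gives, for every such formula and every $K$, an input at which its value is more than $K$ away from the whole interval between the lower and upper limits of the optimal error exponents. Theorem 21 locates these two limits exactly in the arithmetical hierarchy.

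The alphabets are unbounded in these statements, and the errors are additive. We make no claim about any fixed channel, such as the binary symmetric channel.

The proof constructs channels whose good block lengths are governed by the orders of the finite quotients of a finitely presented group. Several ideas come from earlier work.

- Xiao [6] forces nearly optimal inputs of a quantum channel to encode permutations of the channel uses. We force permutations by a different argument, based on minimum distance. Its use of two opposite weight functions is suggested by the pairing of a graph with its complement in zero-error theory [8].
- Our expansion test uses the distance amplification of Alon, Bruck, Naor, Naor and Roth [9].
- The passage from approximate symmetries to an exact finite group is due to Kun and Thom [10]. We prove a variant that needs neither freeness nor expansion of small sets.
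- Our ring is modeled on the algebras of self-similar actions [11]. For earlier undecidability results on finite quotients, see Bridson and Wilton [12].

Section 2 collects definitions and known results. In Section 3 we show that a minimum distance requirement can force permutations of the coordinates. Section 4 uses this to attach channels to groups. In Section 5 we construct groups whose finite quotients follow a computation. Section 6 contains the results on the reliability function.

## 2. Definitions and Known Results

Logarithms have base 2, and $[n]=\{1,\dots,n\}$. The symmetric difference of sets is denoted by $\triangle$.

### 2.1. Concepts from Computability Theory

A set is in $\Pi_2$ if membership can be written as $\forall i\,\exists j$ followed by a decidable predicate. The complements of these sets form $\Sigma_2$. We write $\emptyset''$ for the halting problem of machines that have an oracle for the ordinary halting problem. Every $\Pi_2$-complete set is Turing equivalent to $\emptyset''$. One such set is the set INF of programs that enumerate infinitely many numbers.

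We also use Kleene's recursion theorem, by which a program may refer to its own index. See [13] for these facts.

### 2.2. Concepts from Information Theory

Let $W$ be a discrete memoryless channel with finite alphabets $\mathcal X,\mathcal Y$ and capacity $C(W)$. Let $P_e(W,R,n)$ be the least maximal error probability of a code of length $n$ with $\lceil 2^{nR}\rceil$ messages.

**Definition 1.** We put
$$E_n(W,R)=-\tfrac1n\log P_e(W,R,n),\qquad E=\limsup_{n\to\infty}E_n,\qquad \underline E=\liminf_{n\to\infty}E_n .$$
An *instance* is a pair $(W,R)$ in which $W$ has positive rational entries and $R$ is rational with $0<R<C(W)$. The alphabets may have any finite size.

The function $E$ is the reliability function of [4]. For an instance, the sequence $E_n$ is bounded, and $P_e(W,R,n)$ is a rational number that can be found by exhaustive search.

**Definition 2.** A *convergent formula* is an algorithm that computes a rational number $F_t(W,R)$ from each $t\in\mathbb N$ and each instance, such that $F(W,R)=\lim_{t\to\infty}F_t(W,R)$ exists for every instance. The function $F$ is then called *limit computable*.

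Computable real terms give the same notion, since the $t$-th term can be replaced by an approximation within $2^{-t}$.

**Lemma 3** (known results).

1. (Gilbert's bound.) For $0<\gamma\le1$, there is a code in $[q]^n$ with Hamming distance at least $\gamma n$ and at least $2^{-n}q^{(1-\gamma)n}$ words.
2. (Linearity test [14].) Every $f:\mathbb F_2^n\to\mathbb F_2$ differs from some linear function on a fraction of inputs that is at most $\Pr[f(x)+f(y)\ne f(x+y)]$, where $x,y$ are independent and uniform.
3. (Correlated sampling [15].) For distributions $\nu_1,\dots,\nu_n$ on a finite set, there are jointly distributed $\chi(i)\sim\nu_i$ with $\Pr[\chi(i)\ne\chi(j)]\le2\,d_{TV}(\nu_i,\nu_j)$ for all $i,j$.

### 2.3. Concepts from Group Theory

Let $\Gamma$ be generated by a finite set $S$, and put
$$\mathsf M=\frac12+\frac1{4|S|}\sum_{s\in S}(s+s^{-1}).$$
The group has *property (T)* if there is $\lambda_0<1$ such that, in every unitary representation, $\mathsf M$ has norm at most $\lambda_0$ on the orthogonal complement of the invariant vectors. Finite groups have this property, and finite direct products preserve it [16].

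Rings are associative and have a unit. The *Steinberg group* $\mathrm{St}_5(\mathcal A)$ of a ring $\mathcal A$ has generators $x_{ij}(a)$, for distinct $i,j\in[5]$ and $a\in\mathcal A$. Its relations are
$$x_{ij}(a)x_{ij}(b)=x_{ij}(a+b),$$
$$[x_{ij}(a),x_{jl}(b)]=x_{il}(ab)\quad(i\ne l),\qquad [x_{ij}(a),x_{kl}(b)]=1\quad(j\ne k,\ i\ne l).$$

**Theorem 4** (known results).

1. If $\mathcal A$ is a finitely presented ring, then $\mathrm{St}_5(\mathcal A)$ has property (T) [17] and is finitely presented [18].
2. If $\mathcal A$ is finite, then $\mathrm{St}_5(\mathcal A)$ is finite.

To see part 2, note that finite rings have stable rank one. Injective stability for $K_2$ [19] therefore shows that the kernel of $\mathrm{St}_5(\mathcal A)\to GL_5(\mathcal A)$ is central. The Steinberg group is perfect, and by Schur's theorem a perfect group whose center has finite index is finite.

## 3. Results for Linked Codes and Applications to the Error Probability

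We first introduce codes that must respect unspecified permutations of their coordinates. We then replace this requirement by an ordinary minimum distance requirement.

**Definition 5.** A *test* with parameters $k,D\ge1$ on a finite alphabet $\mathcal P$ consists of a function $\tau:\mathcal P^2\to\mathbb Q_{\ge0}$ and $k$ *links* $(v_s,w_s)$, where $v_s,w_s:\mathcal P^2\to\{0,\dots,D\}$. All these functions are symmetric and vanish on the diagonal.

A set $\mathcal F\subset\mathcal P^n$ is an *$\varepsilon$-linked code* if there are permutations $\pi_1,\dots,\pi_k$ of $[n]$ such that all distinct $p,p'\in\mathcal F$ satisfy:

1. $\sum_i\tau(p_i,p'_i)\ge(1-\varepsilon)n$;
2. for each $s$, we have $v_s(p_i,p'_i)=w_s(p_{\pi_s(i)},p'_{\pi_s(i)})$ for all but at most $\varepsilon n$ indices $i$.

The largest size of such a code is denoted by $L_n(\varepsilon)$.

**Lemma 6.** Let $J$ map subsets of $[n]$ to subsets of $[n]$. Suppose that $\big||J(I)\cap J(I')|-|I\cap I'|\big|\le t$ for all $I,I'$. Then there is a permutation $\pi$ with $|J(I)\triangle\pi(I)|\le1100t$ for all $I$.

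*Proof.* The vector $1_{I\triangle I'}-1_I-1_{I'}+2\cdot1_{I\cap I'}$ is zero. Replace the four sets by their images under $J$. Each inner product changes by at most $t$, so the resulting integer vector has squared norm at most $25t$. Reducing modulo 2 shows that $J(I\triangle I')$ and $J(I)\triangle J(I')$ differ in at most $25t$ positions.

Apply Lemma 3(2) to each position. This gives a matrix $\mathsf L$ over $\mathbb F_2$ with $\mathbb E|J(I')\triangle\mathsf LI'|\le25t$ for uniform $I'$. Writing any $I$ as $I'\triangle(I\triangle I')$ and averaging, we obtain
$$|J(I)\triangle\mathsf LI|\le75t,\qquad \big||\mathsf LI|-|I|\big|\le76t\qquad\text{for every }I.$$

Let $n_0,n_1,n_2$ count the rows of $\mathsf L$ of weight $0$, of weight $1$, and of weight at least $2$. Averaging over uniform $I$ gives $n_0\le152t$. Including each point in $I$ independently with probability $1/4$ gives $n_1/4+3n_2/8\le n/4+76t$. Hence $n_2\le912t$.

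Let $U$ be the set of $i$ for which some row has support $\{i\}$. Taking $I=U^c$ gives $|U^c|\le988t$. For $i\in U$, let $\pi(i)$ be the index of such a row, and extend $\pi$ to a permutation. Then $\mathsf LI$ and $\pi(I)$ agree on $\pi(U)$, and the claim follows. ∎

Fix $k,D$ and a rational $\varepsilon\in(0,1)$. With $P=|\mathcal P|$, put
$$\mu=\frac1{\lceil10^6D/\varepsilon\rceil},\qquad \kappa=\frac{\varepsilon\mu}{12k},\qquad H=\frac{D+2}\kappa,\qquad Q=P^{1/\mu},\qquad T=\lfloor Q^\kappa\rfloor .$$
We need a loopless graph on $[Q]$, with adjacency $\sim$, that has the following property.

**(G)** For any $T$-element sets $S,S'\subset[Q]$, the fraction of adjacent pairs in $S\times S'$ is positive and at most $\kappa/H$.

Choose the edges independently with probability $\kappa/(2H)$. For $T\ge2$, Hoeffding's inequality bounds the probability that (G) fails by $2Q^{2T}\exp(-\kappa^2T^2/(32H^2))$. Hence we can compute $P_0=P_0(k,D,\varepsilon)\ge32k$ such that, for $P\ge P_0$, the graph exists and $T\ge1/\kappa$. We assume $P\ge P_0$ and find the graph by search.

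Put
$$\phi(a,a',w)=(1+w)\,1[a\ne a']-H\,1[a\sim a'] .$$
For a link $(v,w)$ and triples in $\mathcal P^n\times[Q]^n\times[Q]^n$, define
$$\Phi\big((p,a,b),(p',a',b')\big)=\sum_{i=1}^n\Big(\phi\big(a_i,a'_i,v(p_i,p'_i)\big)-\phi\big(b_i,b'_i,w(p_i,p'_i)\big)\Big).\tag{3.1}$$
We call $(a,b)$ the *key* of the triple. Note that $\Phi$ vanishes when the two keys coincide.

**Lemma 7.** Let $\mathcal C$ be a set of triples with $\Phi\ge-\kappa n$ on $\mathcal C\times\mathcal C$. Let $Y$ be the set of its keys, and put $\mathcal F_y=\{p:(p,y)\in\mathcal C\}$. Then $|Y|\le Q^{(1+3\kappa)n}$. Moreover, for all but at most $Q^nP^{-2n}$ keys $y\in Y$, there is a permutation $\pi$ such that
$$\sum_i\big(w(p_{\pi(i)},p'_{\pi(i)})-v(p_i,p'_i)\big)^+\le34000D\mu n\qquad\text{for all }p,p'\in\mathcal F_y.\tag{3.2}$$

*Proof.* Call a coordinate *diffuse* on a set of words if each value occurs there with frequency at most $1/T$. Every nonempty $S\subset[Q]^N$ has a subset of size at least $T^{-N}|S|$ on which each coordinate is constant or diffuse. To find it, repeatedly fix a value of frequency above $1/T$ in a nonconstant coordinate. We call this *regularizing* $S$.

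The distribution of a diffuse coordinate is a mixture of uniform distributions on $T$-element sets. By (G), two independent samples $b,b'$ from it satisfy
$$\mathbb E\,\phi(b,b',w)\ge(1+w)(1-\kappa)-\kappa\qquad\text{for each fixed }w\ge0.\tag{3.3}$$

*Step 1: either half of a key has at most $Q^{3\kappa n}$ completions in $Y$.*

Fix $a$, and choose one triple of $\mathcal C$ for each completion $b$. Regularize the set of completions, and suppose that $t$ coordinates are diffuse. Average $\Phi$ over two independent uniform elements. Since $\phi$ is nondecreasing in $w$, (3.3) gives $t(1-2\kappa)\le\kappa n$. Thus there are at most $T^nQ^{2\kappa n}\le Q^{3\kappa n}$ completions.

Now fix $b$, and let $S$ be the set of completions $a$. Say that $S$ *branches at* $I\subset[n]$ if it has a nonempty subset in whose prefix tree every node of depth $i-1$, for $i\in I$, has at least $T$ children. Then
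$$|S|\le\sum_{I:\ S\text{ branches at }I}Q^{|I|}T^{n-|I|}.$$
This follows by induction on $n$, after splitting $S$ according to the first letter. If at least $T$ of the at most $Q$ parts branch at $I'\subset\{2,\dots,n\}$, then $S$ branches at $\{1\}\cup I'$. If between $1$ and $T-1$ parts do, then $S$ branches at $I'$.

Suppose that $S$ branches at $I$. By (G), we can follow two paths down the tree whose letters are adjacent at every position of $I$. The corresponding triples have $\Phi\le(1+D)n-H|I|$. Hence $|I|\le\kappa n$, and $|S|\le2^nT^nQ^{\kappa n}\le Q^{3\kappa n}$.

This proves Step 1 and the bound on $|Y|$.

Put $u=\mu n$, so that $P^n=Q^u$ and $\kappa n\le u$. Step 1 has the following consequence.

**(∗)** If $a$ or $b$ is constant outside $I$ on a subset of $Y$, then that subset has at most $Q^{|I|+3u}$ elements.

Let $Y(y;I,J)$ consist of the keys that agree with $y$ in $a$ outside $I$ and in $b$ outside $J$. Say that $(I,J)$ is *matched at* $y$ if
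$$|Y(y;I,J)|\ge Q^{\max(|I|,|J|)-9u}.$$
By (∗), this implies $\big||I|-|J|\big|\le12u$. The sets $Y(y;I,J)$ partition $Y$, so (∗) also gives the following.

**(∗∗)** Among the keys at which $(I,J)$ is matched, each value of $a|_{I^c}$ occurs with at most $Q^{12u}$ values of $b|_{J^c}$, and conversely.

Call a subset of $Y$ *small* if it has at most $Q^{n-3u}$ elements.

*Step 2: for fixed $I$, the keys at which no pair $(I,J)$ is matched form a small set.*

Suppose otherwise. Restrict to keys whose sets $\mathcal F_y$ contain a common word $p$, fix $a|_{I^c}$, and regularize. By the pigeonhole principle we can obtain a set $S$ with $|S|\ge Q^{|I|-6u}$. Let $J$ be its set of diffuse $b$-coordinates. Averaging $\Phi((p,y),(p,y'))$ over $y,y'\in S$ gives
$$-\kappa n\le|I|-(1-2\kappa)|J|.$$
So $|J|\le|I|+3u$. Then $(I,J)$ is matched at every element of $S$, a contradiction.

*Step 3: if $\big||I\cap I'|-|J\cap J'|\big|>30u$, the keys at which both $(I,J)$ and $(I',J')$ are matched form a small set.*

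By (∗∗), the value of $a$ outside $I\cap I'$ leaves at most $Q^{24u}$ possibilities for $b$ outside $J\cap J'$. Each $b$ has at most $Q^{3u}$ completions. The number of keys in question is therefore at most
$$Q^{\,n-|I\cap I'|+|J\cap J'|+27u}.$$
The same count applies with $a$ and $b$ exchanged. One of the two bounds proves the claim.

*Step 4: for fixed $(I,J)$, the following keys form a small set: those $y$ at which $(I,J)$ is matched and some $p,p'\in\mathcal F_y$ satisfy*
$$\sum_{j\in J}w_j-\sum_{i\in I}v_i>60Du,\qquad\text{where }v_i=v(p_i,p'_i),\quad w_j=w(p_j,p'_j).$$

Suppose otherwise. Fix a common pair $(p,p')$, fix $a|_{I^c}$ and $b|_{J^c}$, and regularize. By (∗∗), we can obtain a set $S$ with $|S|\ge Q^{|I|-19u}$. Let $J^*\subset J$ be its set of diffuse $b$-coordinates. By (∗),
$$|J^*|\ge|I|-22u\ge|J|-34u.$$
Average $\Phi((p,y),(p',y'))$ over $y,y'\in S$. By (3.3),
$$-u\le|I|-|J^*|+\sum_{i\in I}v_i-\sum_{j\in J^*}w_j+(D+2)u.$$
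Hence $\sum_Jw_j-\sum_Iv_i\le(35D+25)u\le60Du$, a contradiction.

Steps 2–4 define at most $32^n\le P^n$ small sets. Their union has at most $Q^nP^{-2n}$ elements. For $y$ outside this union, choose a matched pair $(I,J(I))$ for every $I$. Step 3 and Lemma 6 give a permutation $\pi$ with $|J(I)\triangle\pi(I)|\le33000u$ for all $I$. Given $p,p'\in\mathcal F_y$, apply Step 4 to $I=\{i:w_{\pi(i)}>v_i\}$ and $J(I)$. This yields (3.2). ∎

For a finite metric space $(\mathcal X,d)$, let $A_n(\delta)$ be the largest size of a code in $\mathcal X^n$ in which distinct words satisfy $\sum_id(x_i,x'_i)\ge\delta n$.

**Theorem 8.** From a rational $\varepsilon\in(0,1)$ and a test with $P\ge P_0(k,D,\varepsilon)$, one can compute a finite metric space $(\mathcal X,d)$ with rational distances, rationals $\delta>\delta'>0$, and a positive integer $\Omega\le|\mathcal X|/P$, such that for all $n$,
$$A_n(\delta)\ge\Omega^nP^{-\varepsilon n}L_n(0),\qquad A_n(\delta')\le\Omega^nP^{\varepsilon n}L_n(\varepsilon).$$

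*Proof.* Add the reversed links $(w_s,v_s)$, so that there are $2k$ links. Put $\Omega=Q^{2k}$ and $\mathcal Z=\mathcal P\times[Q]^{4k}$. A letter of $\mathcal Z$ consists of $p$ and one key letter $(a^s,b^s)$ for each link. Let $\varphi_s$ be the summand of (3.1) for link $s$. Define
$$g(z,z')=\tau(p,p')+\frac1\kappa\sum_{s=1}^{2k}1[a^s\ne a'^s]+\sum_{s=1}^{2k}K_s\varphi_s(z,z').$$
Choose the positive integers $K_{2k},\dots,K_1$ in this order. We require $\kappa K_s$ to bound the absolute value of the sum of the first two terms and the terms with index greater than $s$. For words, $g$ denotes the sum over positions.

Take a $0$-linked code of size $L_n(0)$, using $\pi_s^{-1}$ for the reversed links. Let each $a^s$ range independently over a code of Hamming distance at least $\kappa n$ and size at least $Q^{(1-2\kappa)n}$. Set $b^s_{\pi_s(i)}=a^s_i$. Every sum (3.1) then vanishes. We obtain at least $\Omega^nP^{-\varepsilon n}L_n(0)$ words of $\mathcal Z^n$ with $g\ge n$ on distinct pairs.

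Conversely, suppose that $\mathcal C\subset\mathcal Z^n$ has $g\ge(1-\varepsilon)n$ on distinct pairs. Consider the words whose first $s-1$ keys have given values. By the choice of $K_s$, their triples $(p,a^s,b^s)$ satisfy the hypothesis of Lemma 7. So at most $Q^{2k(1+3\kappa)n}$ tuples of keys occur. At most $2kP^{-2n}Q^{2k(1+3\kappa)n}$ of them contain an exceptional key.

Fix any other tuple, and consider the words $p$ that occur with it. They satisfy condition 1 of Definition 5, since $g$ reduces to $\tau$ when the keys agree. Lemma 7 for a link and for its reverse gives
$$\sum_i|w_{\pi(i)}-v_i|=2\sum_i(w_{\pi(i)}-v_i)^++\sum_iv_i-\sum_jw_j\le3\cdot34000D\mu n\le\varepsilon n.$$
These words therefore form an $\varepsilon$-linked code. Since $Q^{6k\kappa}=P^{\varepsilon/2}\ge2$, we conclude that
$$|\mathcal C|\le Q^{2k(1+3\kappa)n}\big(L_n(\varepsilon)+2kP^{-n}\big)\le\Omega^nP^{\varepsilon n}L_n(\varepsilon).$$

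It remains to turn $g$ into a metric. Choose an integer $g_0\ge3\max|g|$, with the maximum taken over pairs of letters. Put $\mathcal X=\mathcal Z\times[Q']$ and
$$d\big((z,c),(z',c')\big)=g_0+g(z,z')\qquad\text{for }(z,c)\ne(z',c').$$
These values lie in $[2g_0/3,4g_0/3]$, so they define a metric. By Lemma 3(1), we can choose $Q'$ so that, for every $n$, there are $|\mathcal Z|^n$ words in $[Q']^n$ with Hamming distance at least $(1-\varepsilon/(2g_0))n$.

Attaching distinct such words to the code constructed above proves the first inequality with $\delta=g_0+1-\varepsilon/2$. Put $\delta'=g_0+1-\varepsilon$. Since $d\le g_0+g$, a code of distance at least $\delta'n$ projects injectively to a set $\mathcal C$ of the kind just bounded. This proves the second inequality. ∎

**Lemma 9.** Let $(\mathcal X,d)$ be a finite metric space, and let $\lambda$ be a positive integer such that $\lambda d$ is integer valued. One can compute a positive rational channel $W$ with input alphabet $\mathcal X$ such that, for all $n$ and $R,\delta>0$,
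$$A_n(\delta)\ge2^{nR}\ \Longrightarrow\ E_n(W,R)\ge\lambda\delta-3\log|\mathcal X|,$$
$$A_n(\delta)<2^{nR}\ \Longrightarrow\ E_n(W,R)\le\lambda\delta+2\log|\mathcal X|.$$
Moreover, $C(W)\to\log|\mathcal X|$ as $\lambda\to\infty$.

*Proof.* Let $\mathcal Y=\mathcal X^2$. For input $x$, give the output $(x_1,x_2)$ the weight $2^{-\lambda d(x_1,x_2)}$ if $x\in\{x_1,x_2\}$, and the weight $2^{-2\lambda\max d}$ otherwise. Normalize each row. The row sums lie in $[1,|\mathcal Y|]$, so
$$\sum_y\sqrt{W(y|x)W(y|x')}\le|\mathcal Y|\,2^{-\lambda d(x,x')}.$$
The Bhattacharyya union bound over at most $|\mathcal X|^n$ codewords gives the first implication.

If $A_n(\delta)<2^{nR}$, then in any code some two messages have codewords $x,x'$ at distance less than $\delta n$. The output $((x_i,x'_i))_{i\le n}$ has probability at least $|\mathcal Y|^{-n}2^{-\lambda\delta n}$ under both messages, and it is decoded incorrectly for one of them. This gives the second implication.

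Finally, $W((x,x)|x)\to1$ as $\lambda\to\infty$. ∎

## 4. Behavior of the Error Exponents and Finite Quotients of Groups

In this section $\Gamma=\langle S\mid\mathcal R_0\rangle$ is a fixed finitely presented group with property (T), and $F_S$ is the free group on $S$. Put
$$\eta_1=10^{-4},\qquad\eta_2=10^{-2}.$$
Fix an integer $\rho\ge4$ with $4\lambda_0^{2\rho}\le\eta_1^3$, and write $\mathsf M^\rho=\sum_{g\in F_S}\omega(g)g$. Thus $\omega$ is a rational probability distribution on words of length at most $\rho$.

For an action $\alpha$ of $F_S$ on $[n]$ and $A\subset[n]$, put
$$N_\eta(A)=\Big\{i:\sum_g\omega(g)\,1[i\in\alpha_gA]\ge\eta/2\Big\}.$$
Markov's inequality gives
$$|N_\eta(A)|\le|A|+\frac2\eta\sum_g\omega(g)\,|\alpha_gA\setminus A|.\tag{4.1}$$
For a transitive action of $\Gamma$ itself and $\eta\ge\eta_1$, property (T) and Chebyshev's inequality give
$$|A|\ge\eta n\ \Longrightarrow\ |N_\eta(A)|\ge(1-\eta)n.\tag{4.2}$$

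**Definition 10.** An action of $F_S$ on $[n]$ is *$\eta$-mixing* if $|N_\eta(A)|\ge(1-3\eta)n$ whenever $|A|\ge n/2$.

We identify a partial injection $U$ of $[n]$ with its graph in $[n]^2$. The group $F_S$ acts diagonally on $[n]^2$ through $\alpha$. Put $\partial U=\max_{s\in S}|sU\triangle U|$. The next lemma, and the group of classes in the proof of Theorem 12, follow Kun and Thom [10].

**Lemma 11.** For every sufficiently small $\theta>0$, there is $\varepsilon_1>0$ with the following property. Suppose that each $\alpha_r$, $r\in\mathcal R_0$, moves at most $\varepsilon_1n$ points. Then for every partial injection $U$ with $\partial U\le2\theta n$, there is a partial injection $U'$ with $\partial U'\le\theta n$ and $|U\triangle U'|\le n/10$.

*Proof.* Assume $\sqrt{2\theta}\le(1-\lambda_0)/40$. Put $\gamma=\theta/(6|S|)$, and choose $t$ with $\lambda_0^t\le\gamma/2$.

Let $v$ be a vector in a unitary representation of $\Gamma$ with $\|sv-v\|^2\le2\theta$ for all $s\in S$. Its component orthogonal to the invariant vectors has norm at most $1/40$. Hence
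$$\|\mathsf M^tv-v\|\le1/20,\qquad\|s\mathsf M^tv-\mathsf M^tv\|\le\gamma/2.\tag{4.3}$$
We claim that, for small enough $\varepsilon_1$, the function $f=\mathsf M^t1_U$ satisfies
$$\|f-1_U\|^2\le n/160,\qquad\|sf-f\|^2\le\gamma^2n\quad(s\in S).\tag{4.4}$$

Otherwise take counterexamples with $\varepsilon_1\to0$. The functions $g\mapsto|gU\cap U|/n$ are positive definite on $F_S$, and a subsequence converges pointwise. A fixed word in the normal closure of $\mathcal R_0$ moves $o(n)$ points, and hence moves $o(n)$ elements of $U$. So the limit descends to $\Gamma$. It has the form $\langle gv,v\rangle$ for a vector $v$ as above. After division by $n$, the left sides of (4.4) are fixed finite linear combinations of values of these functions. Their limits obey (4.3), a contradiction.

All row and column sums of $f$ are at most 1. For $c\in[1/2,3/4]$, the set $U_c=\{f>c\}$ is therefore a partial injection. It satisfies $|U_c\triangle U|\le16\|f-1_U\|^2\le n/10$. At most $2n$ points have $\max(f,sf)>1/2$, so the Cauchy–Schwarz inequality gives
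$$\int_{1/2}^{3/4}|sU_c\triangle U_c|\,dc\le\sqrt2\,\gamma n.$$
Summing over $s$, we find $c$ with $\partial U_c\le4\sqrt2\,|S|\gamma n\le\theta n$. ∎

**Theorem 12.** There is a rational $\varepsilon_0>0$, depending only on the fixed data above, with the following property. Let $\Lambda=\langle S\mid\mathcal R\rangle$, where $\mathcal R\supset\mathcal R_0$ consists of words of length at most $\ell$, and $\ell\ge\rho$. Let $\alpha,\beta$ be actions of $F_S$ on $[n]$ such that:

1. each of $\alpha_r$ $(r\in\mathcal R_0)$, $\beta_r$ $(r\in\mathcal R)$ and $[\alpha_s,\beta_t]$ $(s,t\in S)$ moves at most $\varepsilon_0n/\ell$ points;
2. $\alpha$ is $\eta_1$-mixing and $\beta$ is $\eta_2$-mixing.

Then $\Lambda$ has a finite quotient $G$ with $n/4<|G|\le(n+1)^n$.

*Proof.* Fix $\theta\le\eta_1^2/(6\rho)$ as in Lemma 11. Take $\varepsilon_0\le\min(\varepsilon_1,\theta/2)$, and put $\xi=4\eta_1$. Apply (4.1) and mixing to the larger of the domain of a partial injection $U$ and its complement. This gives
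$$\partial U\le3\theta n\ \Longrightarrow\ |U|\le\xi n\ \text{ or }\ |U|\ge(1-\xi)n.\tag{4.5}$$

Both $\partial(U\cap V)$ and $\partial(UV)$ are at most $\partial U+\partial V$. The function $\mathrm d(U,V)=1-|U\cap V|/n$ satisfies the triangle inequality and
$$\mathrm d(UV,U'V')\le\mathrm d(U,U')+\mathrm d(V,V').$$

Let $\mathcal U$ be the set of partial injections with $|U|\ge n/2$ and $\partial U\le\theta n$. By (4.5), the values of $\mathrm d$ on $\mathcal U^2$ are at most $\xi$ or at least $1-\xi$. Thus $\mathrm d\le\xi$ is an equivalence relation on $\mathcal U$.

For $U,V\in\mathcal U$, Lemma 11 gives $U*V\in\mathcal U$ with $\mathrm d(U*V,UV)\le2\xi+1/10$. By (4.5), this distance is at most $\xi$. Replacing the factors by equivalent ones changes $U*V$ by at most $4\xi$. The two bracketings of a triple product differ by at most $6\xi$. Hence $*$ is well defined and associative on classes. The identity map and the inverse partial injections supply the identity and inverses. We obtain a group with at most $(n+1)^n$ elements.

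By assumption 1, $\beta_g\in\mathcal U$ for every word $g$ of length at most $\ell$. The homomorphism $\psi$ on $F_S$ defined by $\psi(s)=[\beta_s]$ therefore satisfies $\psi(g)=[\beta_g]$ for these words. It kills $\mathcal R$. Its image $G$ is thus a finite quotient of $\Lambda$.

It remains to bound $|G|$ from below. For $h\in G$, extend a representative of $h$ to a permutation $\sigma_h$. By (4.5), the permutations $\sigma_h\beta_g$ and $\sigma_{h\psi(g)}$ differ at no more than $\xi n$ points when $\omega(g)>0$. Let $\nu_i$ be the distribution of $\sigma_h(i)$ for uniform $h$. Then
$$\sum_id_{TV}(\nu_{\beta_g(i)},\nu_i)\le\xi n.$$
Lemma 3(3) gives a map $\chi$, with $\chi(i)$ in the support of $\nu_i$, such that
$$\sum_g\omega(g)\,\big|\{i:\chi(\beta_g(i))\ne\chi(i)\}\big|\le2\xi n.$$
Each fiber of $\chi$ has at most $|G|$ points. If $|G|\le n/4$, some union $A$ of fibers has $n/2\le|A|\le3n/4$. Then (4.1), applied to $\beta$, gives
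$$|N_{\eta_2}(A)|\le3n/4+4\xi n/\eta_2=0.91n.$$
This contradicts assumption 2. ∎

**Theorem 13.** For the fixed group $\Gamma$, there is an algorithm that takes a finite set $\mathcal R\supset\mathcal R_0$ of words and an integer $K\ge1$, and returns an instance $(W,R)$ and a rational $E^\circ$. For $\Lambda=\langle S\mid\mathcal R\rangle$ and every $n$:

1. if $\Lambda$ has a finite quotient of order in $[(1-10^{-4})n,\,n]$, then $E_n(W,R)\ge E^\circ+K$;
2. if $\Lambda$ has no finite quotient of order in $[n/4,\,(n+1)^n]$, then $E_n(W,R)\le E^\circ$.

*Proof.* We first construct a test. Take two copies $S_1,S_2$ of $S$, and let $\omega_c$ be the copy of $\omega$ on words in $S_c$. Let $\mathcal R'$ consist of $\mathcal R_0$ written in $S_1$, of $\mathcal R$ written in $S_2$, and of all commutators between $S_1$ and $S_2$. Choose $\ell\ge\rho$ bounding their lengths. Let $B$ be the ball of radius $\ell$ in the free group on $S_1\cup S_2$. Put
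$$m=\lceil3\ell/\varepsilon_0\rceil,\qquad\varepsilon=\frac{\eta_1}{200\,m|B|\ell}.$$

A letter of $\mathcal P$ is an array $(p^{c,g})$ with $c\in\{0,1,2\}$ and $g\in B$. Its entries satisfy
$$p^{0,g}\in[q^m],\qquad p^{1,g},p^{2,g}\in[q],\qquad p^{0,r}=p^{0,1}\quad(r\in\mathcal R').$$
There is one link for each $s\in S_1\cup S_2$. List the pairs $(c,g)$ with $g,sg\in B$. The binary digits of $v_s(p,p')$ are $1[p^{c,g}\ne p'^{c,g}]$. Those of $w_s(p,p')$ are $1[p^{c,sg}\ne p'^{c,sg}]$, in the same order. Finally, put
$$\tau(p,p')=100m\,1[p^{0,1}\ne p'^{0,1}]+\sum_{c=1}^2\frac1{1-2\eta_c}\,1\Big[\sum_g\omega_c(g)\,1[p^{c,g}\ne p'^{c,g}]\ge\frac{\eta_c}2\Big].$$
The parameters $k=2|S|$ and $D=2^{3|B|}$ do not depend on $q$. Choose $q\ge\max\{2^{50},P_0(k,D,\varepsilon)\}$. Then $P\ge q^{m+2}$ and $P^\varepsilon\le q^{0.1}$.

*Achievability.* Let $G$ be a quotient as in part 1, and identify it with a subset of $[n]$. Let $S_1$ act on $G$ by left multiplication and $S_2$ by right multiplication with inverses. All other points are fixed. The resulting action $\pi$ satisfies $\mathcal R'$.

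Let $u^0$ range over a code in $[q^m]^n$ of distance at least $n/(100m)$. For $c=1,2$, let $u^c$ range over a code in $[q]^G$ of distance at least $\eta_c|G|$, extended by a constant outside $G$. Set
$$p_i^{c,g}=u^c_{\pi_g^{-1}(i)}.$$
All links hold exactly. If two words differ in $u^0$, the first term of $\tau$ sums to at least $n$. If they differ in $u^c$ with $c\in\{1,2\}$, the corresponding term sums to at least $n$ by (4.2). Lemma 3(1) now gives
$$L_n(0)\ge8^{-n}q^{(m+2-0.01-2\eta_1-2\eta_2)n}\ge q^{(m+1.9)n}.\tag{4.6}$$

*Converse.* Let $\mathcal F$ be an $\varepsilon$-linked code with $|\mathcal F|>q^{(m+1.5)n}$. Its permutations define an action $\pi$ of the free group on $S_1\cup S_2$. For distinct $p,p'\in\mathcal F$, put $\Delta^{c,g}=\{i:p_i^{c,g}\ne p_i'^{c,g}\}$. Induction on the length of $g$ gives
$$|\Delta^{c,g}\triangle\pi_g\Delta^{c,1}|\le\ell\varepsilon n\qquad(g\in B).\tag{4.7}$$
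Consequently, with $N_{\eta_c}$ formed from the action of $S_c$,
$$(1-\varepsilon)n\le100m|\Delta^{0,1}|+\sum_{c=1}^2\frac{|N_{\eta_c}(\Delta^{c,1})|}{1-2\eta_c}+4|B|\ell\varepsilon n.\tag{4.8}$$

Suppose that some $\pi_r$, $r\in\mathcal R'$, moves more than $\varepsilon_0n/\ell$ points. Choosing alternate points on its cycles gives a set $A$ with $|A|\ge n/m$ and $\pi_rA\cap A=\emptyset$. By the pigeonhole principle, two distinct words of $\mathcal F$ have $\Delta^{0,1}\subset A$ and $\Delta^{1,1}=\Delta^{2,1}=\emptyset$. Since $\Delta^{0,r}=\Delta^{0,1}$, (4.7) gives $|\Delta^{0,1}|\le\ell\varepsilon n$. This contradicts (4.8).

Suppose next that the action of $S_c$ is not $\eta_c$-mixing, as witnessed by a set $A$ with $|A|\ge n/2$. By the pigeonhole principle, two distinct words have $\Delta^{c,1}\subset A$ and $\Delta^{c',1}=\emptyset$ for $c'\ne c$. Then (4.8) gives $1-\varepsilon\le1-\eta_c+4|B|\ell\varepsilon$, again a contradiction.

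So Theorem 12 applies to $\pi$. Under the hypothesis of part 2, it follows that
$$L_n(\varepsilon)\le q^{(m+1.5)n}.\tag{4.9}$$

*The channel.* Apply Theorem 8, and choose a rational $R$ with
$$\Omega q^{m+1.7}\le2^R\le\Omega q^{m+1.8}.$$
Then $R<\log|\mathcal X|$. In case 1, (4.6) gives $A_n(\delta)\ge2^{nR}$. In case 2, (4.9) gives $A_n(\delta')<2^{nR}$. Apply Lemma 9 with $\lambda$ so large that $C(W)>R$ and $\lambda(\delta-\delta')\ge K+5\lceil\log|\mathcal X|\rceil$. Set $E^\circ=\lambda\delta'+2\lceil\log|\mathcal X|\rceil$.

The constants $\rho$ and $\varepsilon_0$ are built into the algorithm. All other choices are effective. ∎

## 5. Finite Quotients Prescribed by a Computation

We first construct a finitely presented ring whose finite modules consist of counters of arbitrary finite length. Fix $k\ge2$, and put $\zeta=2^k$.

Let $V_N$ be the $\mathbb F_2$-vector space with basis
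$$[j,v],\qquad0\le j\le N,\quad v\in(\mathbb Z/2^j)^k.$$
We call $N$ its *depth* and $j$ the *level* of a basis vector. Let $\mathbf e_i$ be the $i$-th unit vector. Define the following operators.

- For $a\in\{0,1\}^k$, let $x_a[j,v]=[j+1,2v+a]$ if $j<N$, and $x_a[N,v]=0$. Let $y_a$ be the transpose of $x_a$.
- Let $o$ and $f$ be the projections onto levels $0$ and $N$.
- Let $c_i[j,v]=[j,v+\mathbf e_i]$, and let $z_i$ be the projection onto the basis vectors with $v_i=0$.

These operators satisfy
$$o+\sum_ax_ay_a=1,\quad y_ax_b=\delta_{ab}(1-f),\quad y_ao=0,\quad x_af=0,\quad f^2=f,\tag{5.1}$$
$$c_io=z_io=o,\qquad c_ix_a=x_{a\oplus\mathbf e_i}\,c_i^{a_i},\qquad z_ix_a=(1-a_i)x_az_i,\tag{5.2}$$
$$fc_i=c_if,\qquad fz_i=z_if.\tag{5.3}$$
Let $\mathcal A_0$ be the $\mathbb F_2$-algebra with these generators and relations, with inverses of the $c_i$ adjoined. It maps onto $\mathrm{End}(V_N)$, because multiplying $o$ by words in the $x_a$ and $y_a$ produces all matrix units.

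**Lemma 14.** Every finite $\mathcal A_0$-module is a direct sum of modules $V_N$.

*Proof.* Let $\mathcal D$ be the free $\mathbb F_2$-algebra on the $c_i$ and $z_i$, and let $M_j$ be the $\mathcal D$-module given by level $j$. The rank-one projection $z_1\cdots z_k$ and the translations generate $\mathrm{End}(M_j)$. Thus the $M_j$ are absolutely simple. They have different dimensions.

For a $\mathcal D$-module $U$, let $\Psi(U)=\bigoplus_ax_aU$ be a formal sum of $\zeta$ copies of $U$, with the action prescribed by the last two relations in (5.2). The operation $\Psi$ respects direct sums, and $\Psi(M_j)=M_{j+1}$.

Let $V$ be a finite $\mathcal A_0$-module, and put $V'=(1-f)V$. By (5.1) and (5.2), the map
$$oV\oplus\Psi(V')\to V,\qquad(u,(u_a))\mapsto u+\sum_ax_au_a,\tag{5.4}$$
is an isomorphism of $\mathcal D$-modules. The operators $o$ and $y_a$ recover its components. By (5.3), $V'$ is a $\mathcal D$-direct summand of $V$. Iterating, we see that for every $J$ the $\mathcal D$-module $V$ is a direct summand of
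$$\Psi^J(V)\oplus\bigoplus_{j<J}M_j^{\oplus\dim oV}.$$

On $\Psi(U)$, the operator $c_1$ is a direct sum of blocks $\left(\begin{smallmatrix}0&c_1\\1&0\end{smallmatrix}\right)$. An elementary divisor $p(t)$ of $c_1$ on $U$ therefore becomes $p(t^2)=p(t)^2$. Hence every nonzero direct summand of $\Psi^J(V)$ has dimension at least $2^J$. Take $2^J>\dim V$. The Krull–Schmidt theorem gives
$$V\cong\bigoplus_jM_j\otimes H_j$$
as a $\mathcal D$-module, for some vector spaces $H_j$.

By Schur's lemma, $f=\bigoplus_j1\otimes f_j$ with idempotents $f_j$. Moreover, (5.4) identifies $H_0$ with $oV$ and $H_{j+1}$ with $\ker f_j$. Under these identifications, $H_j=\bigoplus_{N\ge j}\operatorname{im}f_N$, and every generator acts as it does on $\bigoplus_NV_N\otimes\operatorname{im}f_N$. ∎

We now fix a machine. By Theorem 4(2) and coset enumeration, there is an increasing computable function $\mathrm{st}(x)\ge x$ that bounds $|\mathrm{St}_5(\mathcal B)|$ for all rings with $|\mathcal B|\le x$. Put
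$$b(N)=\mathrm{st}(2^{N!})^N.$$

Counter machines are universal [20]. We can therefore fix a deterministic counter machine that never halts, has a set of *marked* states, and behaves as follows.

- It starts with an integer $e$ in a counter that is never increased. All other counters start at zero. Each step tests the counters for zero and changes each by at most one.
- If program $e$ computes a total function $h:\mathbb N\to\{0,1\}$, then there are times $t_0<t_1<\cdots$ with $t_{j+1}>2^{25b(t_j)^2}$ such that, during $[t_j,t_{j+1})$, the state is marked exactly when $h(j)=1$.

Such a machine computes the values $h(j)$ in turn and stores the latest one in its finite control. It keeps an upper bound on the elapsed time and waits sufficiently long after each update.

Number its counters $2,\dots,k$, with the input in counter 2. Counter 1 will be a clock. Let $r$ be the number of states. By adding unused states, we may assume $r\ge\zeta=2^k$. The module $V_N^{\oplus r}$ has dimension
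$$d_N=r\,\frac{\zeta^{N+1}-1}{\zeta-1}.$$

**Lemma 15.** There are a finitely presented ring $\mathcal A$ and a computable sequence of elements $a_e\in\mathcal A$ with the following properties.

1. The finite $\mathcal A$-modules are the finite direct sums of modules $V_N^{\oplus r}$, and $\mathcal A$ maps onto each $\mathrm{End}(V_N^{\oplus r})$.
2. If $2^N>e$, then $a_e$ acts as zero on $V_N^{\oplus r}$ exactly when the machine with input $e$ is in a marked state at time $2^N$.

*Proof.* The ring $M_r(\mathcal A_0)$ is finitely presented, and its modules have the form $V^{\oplus r}$. Using matrix units, the $z_i$ and the $c_i^{\pm1}$, write down an element $T$ that performs one machine step and increases counter 1. On level $j$, the counters are read modulo $2^j$.

The clock returns to zero within $2^j$ steps. Hence $(1-z_1)T$ is nilpotent on every $V_N^{\oplus r}$. Obtain $\mathcal A$ by adjoining a two-sided inverse $Z$ of $1-(1-z_1)T$. Part 1 follows from Lemma 14.

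Let $\Pi_{\rm in}$ and $\Pi_{\rm un}$ project onto the initial state and the unmarked states. Put
$$a_e=\Pi_{\rm un}\,z_1TZ\;\Pi_{\rm in}\,c_2^{\,e}\,z_1\cdots z_k\,f.$$
The factors to the right of $Z$ form a rank-one operator whose image is spanned by the initial configuration on level $N$. On this module $Z=\sum_{t\ge0}((1-z_1)T)^t$. So $z_1TZ$ sends the initial configuration to the configuration at time $2^N$. Before that time, all true counter values are less than $2^N$, so the zero tests are correct. This proves part 2. ∎

**Theorem 16.** There are a finitely presented group $\Gamma$ with property (T) and a computable sequence of finite sets of additional relators, defining quotients $\Lambda_e$, such that the following holds whenever program $e$ computes a total function $h:\mathbb N\to\{0,1\}$.

1. If $h(j)=1$ infinitely often, then $\Lambda_e$ has finite quotients of arbitrarily large order.
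2. If $h(j)=0$ for all large $j$, then its finite quotients have bounded order.
3. If $h(j)=0$ infinitely often, then for infinitely many $n$ it has no finite quotient of order in $[n/4,(n+1)^n]$.
4. If $h(j)=1$ for all large $j$, then for every large $n$ it has a finite quotient of order in $[(1-10^{-4})n,n]$.

*Proof.* Put $l_N=\log|SL_{5d_N}(\mathbb F_2)|$. Then
$$l_N=25d_N^2+\gamma+o(1),\qquad\gamma=\log\prod_{i\ge1}(1-2^{-i})\in(-2,0).$$
The formula for $d_N$ and the inequality $r\ge\zeta$ give
$$l_{N+2}-(\zeta^2+\zeta)l_{N+1}+\zeta^3l_N\ \longrightarrow\ \sigma:=(\zeta^2-1)(\zeta-1)\Big(\frac{25r^2}{(\zeta-1)^2}+\gamma\Big)>0.\tag{5.5}$$
Choose an integer $M\ge10^4\cdot2^{2\sigma}$, and put
$$\Gamma=\mathrm{St}_5(\mathcal A)^{2\zeta^3}\times\mathbb Z/M!\,\mathbb Z.$$
This group is finitely presented and has property (T). Obtain $\Lambda_e$ by imposing $x_{12}(a_e)=1$ in every Steinberg factor. The Steinberg relations let us compute words for these elements.

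Call a depth $N$ *admissible* if $a_e$ acts as zero on $V_N^{\oplus r}$. For admissible $N$, each Steinberg factor of $\Lambda_e$ maps onto $SL_{5d_N}(\mathbb F_2)$. These are pairwise non-isomorphic nonabelian simple groups. Each factor therefore maps onto their product over any finite set of admissible depths.

Conversely, let $G$ be a finite quotient of $\Lambda_e$, and let $G'$ be the image of one Steinberg factor. By the Steinberg relations, the set of $a$ for which $x_{ij}(a)$ maps to 1 is a two-sided ideal $\mathcal J$, independent of $i,j$. It contains $a_e$. With $\mathcal B=\mathcal A/\mathcal J$, we have
$$|\mathcal B|\le|G'|\le|\mathrm{St}_5(\mathcal B)|.$$
By Lemma 15, the regular module $\mathcal B$ is a direct sum of modules of admissible depths. We say that these depths *occur* in $G$.

If depth $N$ occurs, then $c_1$ has order at least $2^N$ in $\mathcal B$. Hence
$$|G|\ge2^N.\tag{5.6}$$
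If only depths at most $N$ occur, then $\log|\mathcal B|\le\sum_{j\le N}d_j^2$ for each factor, because the regular module is faithful. For all large $N$, this gives
$$|G|\le M!\;\mathrm{st}(2^{N!})^{2\zeta^3}\le b(N).\tag{5.7}$$

For large $j$, every depth in $[t_j,25b(t_j)^2]$ is admissible if $h(j)=1$, and none is admissible if $h(j)=0$. This proves part 1. If $h$ is eventually zero, only finitely many depths are admissible, and (5.7) proves part 2.

For part 3, take a large $j$ with $h(j)=0$, and put $n=5b(t_j)$. By (5.6) and (5.7), every finite quotient has order at most $b(t_j)<n/4$ or greater than $2^{n^2}\ge(n+1)^n$.

For part 4, choose $N_0$ such that every $N\ge N_0$ is admissible, satisfies $l_{N+1}\le\zeta^3l_N$, and makes the left side of (5.5) lie in $[\sigma/2,2\sigma]$.

The first $\zeta^3$ Steinberg factors realize every finite sum
$$\sum_{N\ge N_0}m_Nl_N,\qquad m_N\in\{0,\dots,\zeta^3\},$$
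as the logarithm of the order of a quotient. Greedy expansion shows that every nonnegative real exceeds such a sum by an amount in $[0,l_{N_0})$.

In the other $\zeta^3$ factors, use $J\ge2l_{N_0}/\sigma$ disjoint triples $(N,N+1,N+2)$ of depths with $N\ge N_0$. For each triple, choose the multiplicities $(0,\zeta^2+\zeta,0)$ or $(\zeta^3,0,1)$. Switching the triples one at a time gives logarithmic orders $s_0<\dots<s_J$. By (5.5), the steps are at most $2\sigma$, and $s_J-s_0\ge l_{N_0}$.

Combining the two groups of factors, we obtain for every real $t\ge s_0$ a quotient whose logarithmic order lies in $[t-2\sigma,t]$. Thus, for large $n$, the Steinberg factors have a quotient $G_0$ with
$$2^{-2\sigma}10^{-4}n\le|G_0|\le10^{-4}n.$$
Put $m=\lfloor n/|G_0|\rfloor\le M$. Then $G_0\times\mathbb Z/m\mathbb Z$ is a quotient of $\Lambda_e$ of the required order. ∎

## 6. Limit Computability of the Channel Reliability Function

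We can now transfer the limiting behavior of any computable binary sequence to a channel.

**Theorem 17.** There is an algorithm that, for every program $e$ and every integer $K\ge1$, returns an instance $(W,R)$ and a rational $E^\circ$. If $e$ computes a total function $h:\mathbb N\to\{0,1\}$, then
$$\limsup h=1\ \Rightarrow\ E(W,R)\ge E^\circ+K,\qquad\limsup h=0\ \Rightarrow\ E(W,R)\le E^\circ,$$
$$\liminf h=1\ \Rightarrow\ \underline E(W,R)\ge E^\circ+K,\qquad\liminf h=0\ \Rightarrow\ \underline E(W,R)\le E^\circ.$$

*Proof.* Apply Theorem 13 to the groups $\Lambda_e$. The four implications follow from parts 1, 2, 4 and 3 of Theorem 16, respectively. ∎

**Remark 18.** Taking $h$ to be an alternating sequence shows in passing that $\lim_nE_n(W,R)$ need not exist. The next theorem shows that no choice of a value between the two limits restores limit computability.

**Theorem 19.** Let $F$ be the limit of a convergent formula in the sense of Definition 2, and let $K\ge1$ be an integer. Then there is an instance $(W,R)$ with
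$$F(W,R)<\underline E(W,R)-K\qquad\text{or}\qquad F(W,R)>E(W,R)+K.$$
In particular, no function on the instances that lies between $\underline E$ and $E$ is limit computable.

*Proof.* By the recursion theorem, there is a program $e$ that acts as follows. It applies Theorem 17 to its own index with gap $5K$, obtaining $(W,R)$ and $E^\circ$. It sets $h(0)=0$, and for $t\ge1$ it computes
$$h(t)=\begin{cases}1&\text{if }F_t(W,R)<E^\circ+2K,\\0&\text{if }F_t(W,R)>E^\circ+3K,\\h(t-1)&\text{otherwise.}\end{cases}$$
Theorem 17 returns an instance for every index, so $h$ is total. Since $F_t(W,R)$ converges, $h$ is eventually constant.

If its final value is 1, then $F(W,R)\le E^\circ+3K$, whereas $\underline E(W,R)\ge E^\circ+5K$. If its final value is 0, then $F(W,R)\ge E^\circ+2K$, whereas $E(W,R)\le E^\circ$. ∎

**Corollary 20.** Let $(F_t)$ be a computable sequence of real functions on the instances, and let $K\ge1$ be an integer.

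1. If $F_t\le E$ for all $t$, then $\sup_tF_t<\underline E-K$ at some instance.
2. If $F_t\ge\underline E$ for all $t$, then $\inf_tF_t>E+K$ at some instance.

*Proof.* The running maxima, respectively minima, are monotone and bounded at each instance. They therefore define a convergent formula. The hypothesis excludes one of the two alternatives in Theorem 19. ∎

**Theorem 21.** Let $(W,R)$ range over the instances and $\lambda$ over the rationals.

1. The set $\{(W,R,\lambda):E(W,R)\ge\lambda\}$ is $\Pi_2$-complete.
2. The set $\{(W,R,\lambda):\underline E(W,R)>\lambda\}$ is $\Sigma_2$-complete.
3. For any fixed $K>0$, an oracle allows the approximation of $E$ within additive error $K$ on all instances if and only if it computes $\emptyset''$. The same holds for $\underline E$.

*Proof.* The instances form a recursively enumerable set, since capacity is computable. Comparisons of $E_n(W,R)$ with rationals are decidable. Furthermore,
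$$E\ge\lambda\iff\forall j\ge1\ \exists n>j:\ E_n>\lambda-1/j,$$
$$\underline E>\lambda\iff\exists j\ge1\ \forall n>j:\ E_n>\lambda+1/j.$$
This proves membership in the two classes. It also shows that $\emptyset''$ allows approximation of both functions to any accuracy.

Given an enumerating program, let $h(t)=1$ exactly when it enumerates a new number at step $t$. The program belongs to INF if and only if $\limsup h=1$. It lies outside INF if and only if $\liminf(1-h)=1$. Apply Theorem 17 to $h$ and to $1-h$, with an integer gap greater than $2K$, and take $\lambda$ at the midpoint of the gap. This proves both hardness claims. An approximation within $K$ distinguishes the two sides of the gap and therefore decides INF. ∎

## 7. Conclusions

For positive rational channels with unrestricted finite alphabets, the reliability function is not the limit of any computable sequence of functions. In particular, the failure of the conjecture of Shannon, Gallager and Berlekamp cannot be repaired by another computable family of achievability bounds. No computable hierarchy of converse bounds is tight on all these channels either.

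The definition itself gives a representation with two limit operations, namely $E=\inf_j\sup_{n\ge j}E_n$. Our results show that two are necessary.

The constructed alphabets are very large and depend on the formula that is to be refuted. It remains open whether the same conclusions hold for one fixed pair of alphabets, and whether a single rational channel can have a value $E(W,R)$, at a rational rate, that is not a limit computable real number.
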